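# Rational function fitting is hard to approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a rational function of degree $k$ can be fitted to data in limited time. As in the paper *Coreset for rational functions*, the coefficients are real and poles may lie between the data points. That paper compresses a time-series of length $n$ in almost linear time for constant $k$, but fits it in $(2kn)^{O(k)}$ time, and leaves open whether the coreset admits an efficient solver.

Assuming FPT $\ne$ W[1], we prove that no algorithm minimizes the sum of distances up to a factor $1+\varepsilon$ in time $f(k)(n/\varepsilon)^{O(1)}$, even when the entries are polynomially bounded integers. For the $\ell_p$ error with $1<p\le\infty$ we obtain polynomial gaps. On $N$ weighted points, a factor of $N^{1-1/p-\eta}$ is NP-hard to achieve for every small $\eta>0$. For $p=\infty$ this exponent is optimal: a randomized algorithm achieves the factor $O(N)$, with arbitrarily small additive error. On unweighted time-series, with $k$ part of the input, a factor of $n^{c}$ for some $c=c(p)>0$ cannot be achieved in polynomial time unless FPT $=$ W[1].

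## 1 Background

This work is motivated by the gap between compressing a time-series and fitting a model to it. We refer to the paper *Coreset for rational functions* as CRF.

### 1.1 Rational function fitting

A linear recurrence has a rational generating function. This leads CRF to the following problem.

**Problem 1** (RFF). *Given $y_1,\dots,y_n$ and $k\ge1$, minimize $\sum_{i=1}^n|y_i-P(i)/Q(i)|$ over real polynomials with $\deg P<k$ and $\deg Q\le k$.*

Lemma 8 of CRF gives a solver for this problem, and for its weighted version, with running time $(2kn)^{O(k)}$.

### 1.2 Coresets

An $\varepsilon$-coreset is a summary from which the loss of every candidate function can be estimated up to $1\pm\varepsilon$. For constant failure probability, the construction time in Theorem 1 of CRF is at most $f(k)n^2$, so the exponent of $n$ does not grow with the degree.

CRF proposes two next steps. One is an efficient exact or approximate solver that runs on the coreset. The other is an extension to further losses, such as squared distances. We bound how much either step can yield for fitting. The bounds hold for all algorithms, whether or not they use a coreset.

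### 1.3 Related work

**Solvers.** Practical methods such as Nakatsukasa et al. (2018) and Hokanson & Magruder (2018) have no global approximation guarantee. For max deviation, the bisection method of Peiris et al. (2021) finds the optimum when the denominator is constrained to be positive on the data. The function class of CRF has no such constraint, and we show that this changes the complexity.

**Hardness.** The closest result we know is *Scalar $H_\infty$ rational approximation is NP-hard* (arXiv:2612.46146). It concerns optimal stable approximants on the unit disc, with the degree part of the input. For polynomials, maximizing the number of exact agreements with data is NP-hard over exponentially large fields (Guruswami & Vardy, 2005; Gandikota et al., 2016). We know of no published polynomial inapproximability, or hardness parameterized by the degree, for rational fitting on real nodes.

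**Borrowed tools.** Vector Sum is the intermediate problem of Abboud et al. (2014). Our labels on a sphere follow Behrend (1946) and Rankin (1961). Cancelling moments appears in Gandikota et al. (2016), and the expansion we apply it to is that of Greengard & Rokhlin (1987). Isolating one node by a pole is the idea of Claim 1 in CRF. Our upper bound adapts the Gaussian rounding of Luo et al. (2007).

### 1.4 Novelty

In a time-series every node is present and all weights are equal, so every pole affects every data point. Gadgets therefore cannot be separated by exponential distances or weights. We use three constructions to get around this. *Bundles* of poles check many equations at polynomial precision. *Fences* of nodes confine a real pole to a prescribed list of positions. A *weight removal* lemma then simulates polynomially bounded weights and missing nodes on consecutive integers, losing only a constant factor.

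## 2 Lower bounds for rational function fitting

### 2.1 Definitions

Let $[n]=\{1,\dots,n\}$. Running times count bit operations, and $f$ denotes an arbitrary computable function.

**Definition 1** (weighted RFF). An instance $I=(X,y,w,k)$ consists of a set $X$ of $N$ positive rational nodes, rational values $y_x$, rational weights $w_x>0$, and a degree $k\le N$. For $p\in[1,\infty]$ let
$$\mathrm{opt}_p(I)=\inf_r\big\|\big(w_x(y_x-r(x))\big)_{x\in X}\big\|_p .$$
Here $r=P/Q$ is real, $\deg P<k$, $\deg Q\le k$, and $Q$ has no root in $X$. The instance is an *$n$-signal* if $X=[n]$ and $w\equiv1$.

By perturbing $Q$, the infimum is unchanged if we require $Q(0)=1$, as CRF does. It is also unchanged if we require $r$ to be *proper*, meaning $\deg P<\deg Q$, or if we translate or dilate $X$.

**Definition 2** (hardness). Approximation within $\alpha$ is *hard* if a reduction produces an instance and a threshold $T\ge1$, with optimum at most $T$ on yes-inputs and above $\alpha T$ on no-inputs. For W[1]-hardness, the reduction starts from $\kappa$-Clique, takes $f(\kappa)$ times polynomial time, and produces a degree that depends only on $\kappa$.

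All our reductions pass through the following problem.

**Definition 3** (selection). Let $4\le G\le B$ be powers of two. A *$(B,G)$-selection instance* consists of:

- *sites* $a_1,\dots,a_k$ and at most $2k$ *tests* $t$, all distinct integers in $[B]$;
- nonempty rational lists $L_1,\dots,L_k\subset[4/5,6/5]$ of total size $m\le B$;
- rational targets $\mu_t\in[-B,B]$ and tolerances $\tau_t\in[1/B,1]$.

For $c\in\mathbb R^k$ put
$$F_c(x)=\sum_{j=1}^k\frac{c_j}{x-a_j},\qquad \mathrm{viol}(c)=\max_t\frac{|F_c(t)-\mu_t|}{\tau_t}.$$
We require the *guard property*: $\mathrm{viol}(c)\le G$ implies $c\in[1/2,2]^k$.

A *selection* is an element of $L_1\times\dots\times L_k$. In a yes-instance some selection has violation at most $1$. In a no-instance every selection has violation above $G$.

Since $B$ may be increased, we always assume that it exceeds a large absolute constant.

### 2.2 Reductions overview

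**Selection is hard (Section B).** A choice among many vectors is copied into a bundle of nearby sites. Tests near the bundle force the copies to agree. Distant tests read off the coordinates of the sum of the chosen vectors.

**Sum of distances (Section C).** Each list element becomes a spike in the signal. A good fit must spend its $k$ poles on $k$ spikes, and the two neighbours of each spike fix the residue. Most remaining entries alternate in sign, so the tails of the poles have almost no net cost.

**Polynomial gaps (Section D).** A heavy node ties the residue of each pole to its position. Fence nodes cover all positions except those in the list. A pole elsewhere comes close to a fence node and causes a large error there.

**Removing the weights (Section E).** We add a large fixed rational function $H/Q_0$ to the signal and raise the degree by $\deg Q_0$. The extra poles are forced to stay near the roots of $Q_0$. Their small movements absorb errors at rates that we prescribe through $Q_0$.

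### 2.3 Main results

**Theorem 1.** *For $n$-signals with integer entries of absolute value at most $n^7$, approximating $\mathrm{opt}_1$ within $1+n^{-7}$ is W[1]-hard with parameter $k$.*

Thus, unless FPT $=$ W[1], Problem 1 has no $(1+\varepsilon)$-approximation in time $f(k)(n/\varepsilon)^{O(1)}$. In particular, the exponent of $n$ in Lemma 8 of CRF cannot be made independent of $k$. Moreover, a coreset built within this time bound cannot be followed by a $(1+\varepsilon)$-solver whose time is $f(k)$ times a polynomial in the coreset size, $n$ and $1/\varepsilon$.

**Theorem 2.** *Fix $p\in(1,\infty]$ and $0<\eta<1-1/p$. For weighted instances with $N$ nodes, approximating $\mathrm{opt}_p$ within $N^{1-1/p-\eta}$ is NP-hard. It is also W[1]-hard with parameter $k$.*

For the weighted sum of squared distances, which is $\mathrm{opt}_2^2$, the factor is $N^{1-2\eta}$.

**Theorem 3.** *For every $p\in(1,\infty]$ there is $c>0$ such that, unless FPT $=$ W[1], no polynomial-time algorithm approximates $\mathrm{opt}_p$ within $n^c$ on $n$-signals. Here $k$ is part of the input and the entries are written in binary.*

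The next theorem shows that the exponent in Theorem 2 is optimal for max deviation.

**Theorem 4.** *Given a weighted instance and $\eta\in(0,1)$, a randomized algorithm returns, with probability at least $1/2$, a function as in Definition 1 whose weighted max deviation is at most $O(N)\cdot\mathrm{opt}_\infty+\eta$. Its running time is polynomial in the input length and $\log(1/\eta)$.*

Theorems 1–4 are proved in Sections C–F, respectively. The reductions are deterministic, so they also exclude randomized algorithms under the randomized versions of the assumptions.

## 3 Future work and conclusion

Fast compression for rational functions does not lead to a fast approximation scheme, and for $p>1$ even polynomial factors are out of reach. The results have three limits.

- For $p=1$ the gap is only inverse polynomial. We do not exclude a constant-factor approximation.
- The signals of Theorem 3 have degree close to $n/2$. That theorem says nothing about constant degree.
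- The proofs use real poles between nodes. They do not cover complex coefficients, positive denominators, or the piecewise bicriteria approximations of CRF.

# Appendix

## A Two facts on rational functions

The first lemma says that $k$ sharp, separated peaks use up all $k$ poles.

**Lemma 1** (peaks). *Let $r=P/Q$ be proper with $\deg Q\le k$, and let $\delta,\lambda>0$. Let $s_1,\dots,s_k$ be at pairwise distance at least $10k\delta$. Suppose that for each $j$ we have $r(s_j)\ge5\lambda$, and $|r|\le\lambda$ at $s_j-\delta$, $s_j+\delta$ and $s_j+2\delta$, with $Q\neq0$ at all these points. Then*
$$r(x)=\sum_{j=1}^k\frac{c_j}{x-u_j},\qquad c_j,u_j\in\mathbb R,\quad |u_j-s_j|<\delta,\quad |c_j|\le2\delta\lambda .$$

*Proof.* Put $\nu=3\lambda/2$. The polynomial $(P-\nu Q)Q$ has the sign of $r-\nu$ and degree at most $2k$. It changes sign in each of the $2k$ intervals $(s_j-\delta,s_j)$ and $(s_j,s_j+\delta)$. Hence it has one simple root in each of them and no other roots. Of these roots, $k$ are zeros of $r-\nu$ and $k$ are poles.

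Suppose that both roots near $s_j$ are zeros, and move from $s_j$ to $s_j+2\delta$. The modulus of the product of their two linear factors grows at least threefold. The remaining factors of $r-\nu$ have their roots at distance at least $7k\delta$, so together they lose a factor of at most $(1+2/(7k))^{2k}<2$. Thus $|r-\nu|$ grows. But it falls from at least $3.5\lambda$ to at most $2.5\lambda$, a contradiction.

So each $s_j$ has exactly one nearby pole, which gives the partial fraction form. Take $j$ with $|c_j|$ maximal, and evaluate $r$ at whichever of $s_j\pm\delta$ is closer to $u_j$. This gives $\lambda\ge|c_j|\big(1/\delta-1/(8\delta)\big)$. $\square$

Write $\|Q\|$ for the largest absolute value of a coefficient of $Q$.

**Lemma 2** (repair). *Let $X\subset\mathbb Q$ be finite, $k<|X|$, $k\le h$, $v\in\mathbb R^X$ and $\zeta>0$. Suppose that $\deg P<h$, $\deg Q\le k$, $\|Q\|=1$, and $|v_xQ(x)-P(x)|\le\zeta$ on $X$. Then there are $\tilde P,\tilde Q$ with the same degree bounds such that $\tilde Q\ne0$ on $X$ and $|v_x-\tilde P(x)/\tilde Q(x)|\le K\zeta$ on $X$. Here $K$ depends only on $X$, and $\log K$ is polynomial in the bit length of $X$.*

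*Proof.* Add a tiny constant to $Q$ to obtain $\tilde Q$ with no root in $X$, with $\|\tilde Q\|\ge1/2$, and with residuals $v_x\tilde Q(x)-P(x)$ of modulus at most $2\zeta$.

Let $X_0$ consist of the $k$ nodes where $|\tilde Q|$ is smallest. For any other node $x$, Lagrange interpolation on $X_0\cup\{x\}$ gives $|\tilde Q(x)|\ge2^{-\mathrm{poly}}$.

Add to $P$ the polynomial of degree less than $k$ that interpolates the residuals on $X_0$. The new residuals vanish on $X_0$ and are at most $2^{\mathrm{poly}}\zeta$ elsewhere. Divide by $\tilde Q(x)$. $\square$

For rational data this construction takes polynomial time.

## B Hardness of selection

In *Vector Sum* we are given nonempty sets $V_1,\dots,V_q\subset\{-M,\dots,M\}^q$, each of size at most $M$. We ask whether one vector can be chosen from each set so that the sum is zero.

Clique is W[1]-hard (Downey & Fellows, 1995), and $\kappa$-Clique reduces to Vector Sum as follows. Number the vertices. For each pair from $[\kappa]$, let one set list the ordered edges. For each $i\in[\kappa]$, use $\kappa-2$ coordinates to equate the vertex numbers that the $\kappa-1$ pairs containing $i$ assign to $i$. Pad with sets $\{0\}$ and zero coordinates to reach $q=\kappa^2$.

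The notation $O_q,\Omega_q$ hides positive computable functions of $q$.

**Lemma 3.** *Let $G\ge4$ be a power of two.*

1. *Subset Sum with input length $L$ reduces, in time polynomial in $L+\log G$, to $(B,G)$-selection with $m\le2L$ and $\log B=O(L+\log G)$.*
2. *Vector Sum reduces to $(B,G)$-selection with $k=q(2q+1)$ and $m\le kM$. Both $B$ and the running time are $O_q\big((GM)^{C}\big)$ for an absolute constant $C$.*

*Proof.* **Normalization.** It suffices to obtain the yes/no gap with integer positions, at most $k$ tests, tolerances at most $1$, and lists in some interval $[-U,U]$ with $U\ge1$.

Indeed, replace each list element $c$ by $1+c/(5GU)$, multiply all positions by $4k$, and translate them to be positive. Adjust the targets and tolerances so that the violations of selections are unchanged. Then add a test at each $a_j+1$, with target $F_{\mathbf 1}(a_j+1)$ and tolerance $1/(4G)$.

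The matrix $\big(1/(a_j+1-a_l)\big)_{j,l}$ has unit diagonal and off-diagonal absolute row sums at most $1/4$. Therefore
$$\tfrac34\|c-\mathbf 1\|_\infty\le\max_j|F_{c-\mathbf 1}(a_j+1)|\le\tfrac54\|c-\mathbf 1\|_\infty .$$
By the upper bound, every selection meets the new tolerances. The lower bound gives the guard property.

**Part 1.** For integers $\alpha_1,\dots,\alpha_k$ and target $T$, take sites $a_j=j$ and lists $\{0,-j\alpha_j\}$. Use one test at $0$, with target $T$ and tolerance $1/(2G)$. Then $F_c(0)$ is the chosen subset sum.

**Part 2: labels.** Put $d=2q$ and $\omega_i=(-1)^i\binom di$ for $0\le i\le d$. The $27M^3$ points of $[3M]^3$ have at most $27M^2$ distinct squared norms, so $M$ of them lie on one sphere about the origin. Give the vectors $v\in V_j$ distinct labels $z(v)=(z_1,z_2,z_3)$ on this sphere. Encode each label as the integer
$$\lambda(v)=z_1+\Lambda z_2+\Lambda^2z_3=O_q(M^3),\qquad \Lambda=4M(2d)^d .$$

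**Positions.** Let $R=\lceil C_q(GM^3)^{1/q}\rceil$, with $C_q$ sufficiently large, and let $D=R^2$. Bundle $j\in[q]$ has the sites $jD+i$ for $0\le i\le d$, and the *local tests* $jD+lR$ for $l\in[d]$. The *global tests* are $-lD$ for $l\in[q]$. There are $k=q(2q+1)$ sites and $k$ tests.

For encoded labels $\lambda_0,\dots,\lambda_d$, define the moments $\sigma_s=\sum_i\omega_i\lambda_i\,i^s$. For $|x-jD|\ge2d$, the geometric series gives
$$\sum_{i=0}^d\frac{\omega_i\lambda_i}{x-jD-i}=\sum_{s<d}\frac{\sigma_s}{(x-jD)^{s+1}}+O_q\!\left(\frac{M^3}{|x-jD|^{d+1}}\right).\tag{1}$$
If all $\lambda_i$ are equal, then $\sigma_s=0$ for $s<d$.

**Lists.** The list of site $jD+i$ contains, for every $v\in V_j$, the number
$$c_{j,i}(v)=\omega_i\lambda(v)+e_{j,i}(v).$$
The corrections $e_{j,i}(v)$ vanish for $i\ge q$. For $i<q$ they are chosen so that
$$\sum_{i=0}^d\frac{c_{j,i}(v)}{-lD-jD-i}=D^{-d-1}v_l\qquad(l\in[q]).\tag{2}$$

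To see that they exist and are small, write their contribution as $P/Z$, where $Z=\prod_{i<q}(x-jD-i)$ and $\deg P<q$. Condition (2) prescribes $P$ at the $q$ global tests, and by (1) the prescribed values are $O_q(M^3D^{q-d-1})$. Lagrange interpolation gives the same bound for $P$ at the sites. Since $|Z'|\ge1$ at the roots of $Z$, we get $e_{j,i}(v)=O_q(M^3R^{-d-2})$.

**Tests.** Call a selection *consistent* if it uses a single vector $v_j$ throughout each bundle $j$. By (1), a consistent selection has $F_c=O_q(M^3R^{-d-1})$ at every local test. Take this bound as the local tolerance, and $D^{-d-1}/(2G)$ as the global tolerance. All targets are zero.

By (2), a consistent selection has violation at most $1$ if $\sum_jv_j=0$, and at least $2G$ otherwise. It remains to prove that violation at most $G$ forces consistency.

**Consistency.** Let $\sigma_{j,s}$ be the moments of the labels selected in bundle $j$, and put
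$$a=\max_{j,\ s<d}|\sigma_{j,s}|R^{-s-1}.$$
Consider the local tests of a bundle that attains this maximum. The matrix $(l^{-s-1})_{l\in[d],\,s<d}$ is invertible. So at one of these tests the main sum in (1) has modulus $\Omega_q(a)$. The main sums of the other bundles contribute $O_q(a/R)$ there. All remainders and corrections contribute $O_q(M^3R^{-d-1})$.

Violation at most $G$ thus gives $a=O_q(GM^3R^{-d-1})$. For every $j$ and every $s<q$ it follows that
$$|\sigma_{j,s}|=O_q(GM^3R^{-q-1})<1 .$$
These moments are integers, so they vanish.

Fix a bundle, and let $z^{(i)}$ be the label selected at its $i$-th site. Each coordinate of $\sum_i\omega_iz^{(i)}i^s$ is an integer of modulus less than $\Lambda$. Hence this vector also vanishes for $s<q$.

The vectors $(\omega_i i^s)_i$ with $s<q$ span the orthogonal complement of the polynomials of degree at most $d-q=q$ on $\{0,\dots,d\}$. So $z^{(i)}$ is a vector polynomial in $i$ of degree at most $q$. Its squared norm has degree at most $d$ and takes one value at $d+1$ points, so it is constant. Leading terms of a sum of squares cannot cancel, and therefore $z^{(i)}$ is constant.

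Finally, $D^{d+1}=R^{4q+2}=O_q((GM^3)^6)$, which gives the bound on $B$. $\square$

## C Sum of distances; proof of Theorem 1

### C.1 The signal

Take a $(B,4)$-selection instance from Lemma 3(2), and set
$$S=2B^{10},\quad W=BS,\quad D=B^5W,\quad n=(B+1)D,\quad H=n^5 .$$
The signal $y$ has three kinds of entries.

- **Spikes.** The $i$-th element of $L_j$ gets the position $s=Da_j+iS$ and is denoted by $c_s$. Set $(y_{s-1},y_s,y_{s+1})=(-c_s,\ H-2c_s,\ c_s)$.
- **Test blocks.** For each test $t$ and $Dt<i\le Dt+W$, set $y_i=(\mu_t+(-1)^i\tau_t)/D$.
- **Background.** On the set $E$ of all remaining nodes, set $y_i=2(-1)^i$.

Write $\ell(r)=\sum_i|y_i-r(i)|$, and put
$$\ell_0=(m-k)H+2|E|+B^{-5}\sum_t\tau_t .$$

### C.2 Structure of a good fit

**Lemma 4.** *If $r$ is proper of degree at most $k$ and $\ell(r)\le\ell_0+1$, then for some set $A$ of $k$ spikes,*
$$r(x)=\sum_{s\in A}\frac{\gamma_s}{x-u_s},\qquad\gamma_s=O(n),\quad u_s=s+O(n/H).\tag{3}$$

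*Proof.* Let $y^0$ equal $H$ on the spikes and $0$ elsewhere. Since $\|y-y^0\|_1=O(n)$, we have $\|y^0-r\|_1\le(m-k)H+\Gamma$ for some $1\le\Gamma=O(n)$.

Put $U_\nu=\{i\in[n]:r(i)>\nu\}$. Then
$$\|y^0-r\|_1=\int_{\mathbb R}\big|\{i:y^0_i>\nu\}\,\triangle\,U_\nu\big|\,d\nu .$$

For $\nu>0$, the polynomial $(P-\nu Q)Q$ has degree at most $2k$ and is negative near $\pm\infty$. So for almost every $\nu>0$, the set $U_\nu$ has at most $k$ maximal runs of consecutive integers. Within a run, spikes outnumber the other nodes by at most one, and only if the run is a single spike.

Thus for almost every $\nu\in(0,H)$ the integrand is at least $m-k$, with equality only if $U_\nu$ consists of $k$ spikes. The levels in $(0,H)$ without equality have measure at most $\Gamma$. The negative levels also contribute at most $\Gamma$, so $r\ge-\Gamma$ on $[n]$.

Choose levels $\nu_1\le2\Gamma$ and $\nu_2\ge H/2$ with equality. The nested sets $U_{\nu_2}\subseteq U_{\nu_1}$ both have size $k$, so they are the same set $A$. Hence $r\ge H/2$ on $A$, and $|r|\le2\Gamma$ at the other nodes.

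Lemma 1, with $\delta=1$ and $\lambda=2\Gamma$, gives the form of $r$ and the bound on $\gamma_s$. At $s\in A$ the other poles contribute $O(n)$. Therefore $|\gamma_s/(s-u_s)|\ge H/4$, which bounds $u_s-s$. $\square$

For $r$ as in (3), let $\Delta=\sum_{s\in A}|\gamma_s-c_s|$. Let $\bar\gamma_j$ be the sum of $\gamma_s$ over the spikes $s\in A$ that come from $L_j$.

**Lemma 5.** *If $r$ is as in (3), then*
$$\ell(r)\ge\ell_0+2\Delta+B^{-5}\sum_t\big(|F_{\bar\gamma}(t)-\mu_t|-\tau_t\big)_+-O(B^{-8})(1+\Delta).$$
*If $\gamma_s=c_s$ and $u_s=s-c_s/y_s$ for all $s\in A$, then the reverse inequality holds with the error term $+O(B^{-8})$.*

*Proof.* At the nodes outside $A$, replace $r$ by $\tilde r(x)=\sum_{s\in A}\gamma_s/(x-s)$. This changes the loss by $O(kn^2/H)=O(B^{-8})$. Put $g=2+\Delta$, so that $|\gamma_s|\le g$. We treat the three kinds of nodes in turn.

*Spikes and their neighbours.* The triple around $s\notin A$ costs $H+O(kg/S)$. For $s\in A$, the two neighbours cost $2|\gamma_s-c_s|+O(kg/S)$. The spike $s\in A$ itself has nonnegative cost, and cost $O(k/S)$ in the special case.

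*Test blocks.* On the block of $t$ we have $\tilde r=F_{\bar\gamma}(t)/D+O(kgW/D^2)$. Since $|e+\tau|+|e-\tau|=2\max(|e|,\tau)$, the block costs
$$B^{-5}\max\big(|F_{\bar\gamma}(t)-\mu_t|,\tau_t\big)+O(kgB^{-10}).$$

*Background.* For $i\in E$ we have $|y_i-\tilde r(i)|\ge2-(-1)^i\tilde r(i)$. In the special case $|\tilde r(i)|\le2$, so equality holds.

For a spike $s$, symmetry shows that the sum of $(-1)^i/(i-s)$ over all integers $i$ with $|i-s|\ge2$ is zero. The set $E$ arises from these integers by deleting $O(B)$ intervals, two of them half-lines, all at distance at least $S/2$ from $s$. On each deleted interval the sum is alternating with monotone terms, and so is $O(1/S)$. Therefore $\sum_{i\in E}(-1)^i\tilde r(i)=O(kgB/S)$.

Add the three contributions and use $k\le m\le B$. $\square$

### C.3 The gap

In a yes-instance, let $A$ consist of the spikes of a selection with violation at most $1$. The special case of Lemma 5 gives $\mathrm{opt}_1\le\ell_0+O(B^{-8})$.

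In a no-instance, take any proper $r$ with $\ell(r)\le\ell_0+1$ and apply Lemma 4. Define $\bar c$ like $\bar\gamma$, with $c_s$ in place of $\gamma_s$. If some list has no spike in $A$, then $\bar c$ has a zero coordinate, and $\mathrm{viol}(\bar c)>4$ by the guard property. Otherwise each list has exactly one spike in $A$, so $\bar c$ is a selection and again $\mathrm{viol}(\bar c)>4$.

Since $|F_{\bar\gamma}(t)-F_{\bar c}(t)|\le\Delta$ and $\tau_t\ge1/B$, Lemma 5 gives
$$\ell(r)\ge\ell_0+2\Delta+B^{-5}(B^{-1}-\Delta)-O(B^{-8})(1+\Delta)\ge\ell_0+\tfrac12B^{-6}.$$

Finally, multiply $y$ by $n^2$ and round to integers. The entries are at most $n^7$ in absolute value, and rounding changes the optimum by at most $n$. The yes-threshold is now at most $n^8$, and the gap exceeds $n$. Since $n=O(B^{17})$ and $k=q(2q+1)$, Theorem 1 follows. $\square$

## D Fences; proof of Theorem 2

**Lemma 6.** *A $(B,G)$-selection instance can be converted into a weighted instance of degree $k$ with an odd number $N=O(Gm\log B)$ of nodes, $N>2k$, such that for every $p$:*

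- *a yes-instance gives $\mathrm{opt}_p\le N^{1/p}$;*
- *a no-instance gives $\mathrm{opt}_p\ge G/8$.*

*After a dilation, the nodes are positive integers of size $B^{O(1)}$. The weights and their inverses are at most $B^{O(1)}$. The time is polynomial in $G$, $\log B$ and the input length.*

*Proof.* **Construction.** Put $\rho=B^{-2}$, $\delta=B^{-4}$ and $H=B^8$. Let $d_j(\xi)$ be the distance from $\xi$ to $L_j$.

The *fence* $\Xi_j$ is defined scale by scale. For every power of two $h\in[\rho,2]$, it contains all multiples $\xi\in[1/8,4]$ of $h/(2G)$ with $h/2\le d_j(\xi)\le3h$. Thus $|\Xi_j|=O(G|L_j|\log B)$.

Suppose that $\gamma\in[1/4,3]$ and $d_j(\gamma)\ge\rho$. Choose $h$ with $h\le d_j(\gamma)<2h$, and round $\gamma$ to the nearest multiple of $h/(2G)$. This gives
$$\xi\in\Xi_j\quad\text{with}\quad|\gamma-\xi|\le d_j(\xi)/(2G).\tag{4}$$

The instance has the following nodes. The weight of a node is the inverse of its tolerance.

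| Type | Position | Value | Tolerance |
|---|---|---|---|
| test | $t$ | $\mu_t$ | $2\tau_t$ |
| peak | $a_j$ | $H$ | $4k$ |
| flank | $a_j-\delta,\ a_j+\delta,\ a_j+2\delta$ | $0$ | $4/\delta$ |
| fence | $a_j-\xi/H$ for $\xi\in\Xi_j$ | $0$ | $2H/d_j(\xi)$ |

If $N$ is even, add one more flank at $a_1+3\delta$. All positions are multiples of $\rho/(2GH)$, which gives the size bounds.

**Yes-instances.** For a selection $c$ with violation at most $1$, take
$$r(x)=\sum_j\frac{c_j}{x-a_j+c_j/H}.$$
At a test, $r$ differs from $F_c$ by $O(k/H)\le\tau_t$. Near $a_j$, the terms other than the $j$-th total at most $4k$. The $j$-th term equals $H$ at the peak. It has modulus at most $2/\delta$ at the flanks, and at most $1.2H/d_j(\xi)$ at the fence node of $\xi$. So all tolerances are met, and $\mathrm{opt}_p\le N^{1/p}$.

**No-instances.** Suppose that a proper $r$ has error at most $G/8$ times the tolerance at every node. Lemma 1, with $\lambda=G/(2\delta)$, gives
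$$r=\sum_j\frac{c_j}{x-u_j},\qquad |u_j-a_j|<\delta,\quad|c_j|\le G .$$
At a test, $|r(t)-F_c(t)|\le2kG\delta\le\tau_t$. Hence $\mathrm{viol}(c)\le G/4+1\le G/2$, and the guard property gives $c\in[1/2,2]^k$. Near $a_j$, the other terms therefore again total at most $4k$.

Put $\gamma_j=H(a_j-u_j)$. The peak gives $c_jH/\gamma_j=H+O(kG)$, so $|\gamma_j-c_j|\le\rho$.

Suppose that $d_j(\gamma_j)\ge\rho$, and take $\xi$ from (4). At its fence node,
$$|r|\ge\frac{c_jH}{|\gamma_j-\xi|}-4k\ge\frac{(G-1)H}{d_j(\xi)}>\frac G8\cdot\frac{2H}{d_j(\xi)},$$
contrary to the assumption on $r$.

So every coordinate of $c$ is within $2\rho$ of the corresponding coordinate of a selection $c'$. Then $\mathrm{viol}(c')\le G/2+2\rho kB\le G$, which is impossible in a no-instance. Hence $\mathrm{opt}_p\ge\mathrm{opt}_\infty\ge G/8$. $\square$

*Proof of Theorem 2.* For NP-hardness, use Lemma 3(1) with $G$ a sufficiently large polynomial in $L$. For W[1]-hardness, use Lemma 3(2) with $G$ of order $f(q)M^{2/\eta}$, for a sufficiently large $f$. In both cases Lemma 6 gives $N\le G^{1+\eta}$. For large $G$ it follows that
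$$N^{1/p}\cdot N^{1-1/p-\eta}\le G^{1-\eta^2}<G/8 .\qquad\square$$

## E Removing the weights; proof of Theorem 3

**Lemma 7.** *Let $I=(X,y,w,k)$ have $X\subseteq[B]$, weights in $[1/B,B]$, and an odd number $N>2k$ of nodes. In time polynomial in $B$ and the input length, one can compute an $n$-signal $I'$ with $n=B^{O(1)}$ and degree $k+(n-N)/2$ such that, for all $p\in[1,\infty]$,*
$$\mathrm{opt}_p(I)/C-1\le\mathrm{opt}_p(I')\le\mathrm{opt}_p(I)+1 .$$
*Here $C$ is an absolute constant.*

Let $D$ be an even integer that is a sufficiently large polynomial in $B$. Dilate $X$ by $2D$, and put
$$n=2D(B+1)+1,\qquad k_0=(n-N)/2 .$$
Write
$$Z(u)=\prod_{i\in[n]}(u-i),\qquad Z_X(u)=\prod_{x\in X}(u-x),\qquad f_x(u)=\frac{Z_X(u)}{u-x}.$$
To a polynomial $Q_0$ we associate the $n\times N$ matrix
$$A_{i,x}=\frac{Q_0(i)^2f_x(i)}{Z'(i)} .$$
Its rows indexed by $X$ form a diagonal matrix.

Section E.1 chooses $Q_0$ so that $A$ reproduces the weights. Sections E.2 and E.3 turn this into a signal.

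### E.1 The polynomial $Q_0$

**Lemma 8.** *One can compute in polynomial time a rational polynomial $Q_0$ of degree exactly $k_0$, with no root in $[n]$, such that:*

1. *$w_x|A_{x,x}|\ge1$ for all $x\in X$;*
2. *all absolute row and column sums of $A\,\mathrm{diag}(w)$ are $O(1)$.*

*Proof.* In this proof, $O^*$ and $\Theta^*$ hide factors $B^{O(1)}$ that do not depend on $D$.

**An auxiliary ratio.** Order the nodes as $x_1<\dots<x_N$, and put
$$Y(u)=\prod_{j=1}^{(N-1)/2}(u-x_{2j}-D).$$
For $u\in[1,n]$, let $\alpha(u)$ be its distance to $X$, and $\beta(u)$ its distance to the roots of $Y$. We claim that, away from these points,
$$\frac{|Z_X(u)|}{Y(u)^2}=\Theta^*\!\left(\frac{\alpha(u)D^2}{\beta(u)^2}\right).\tag{5}$$

To see this, write the ratio as
$$(u-x_1)\prod_j\frac{u-x_{2j}}{u-x_{2j}-D}\ \prod_j\frac{u-x_{2j+1}}{u-x_{2j}-D}.$$
In each product, the factors are ratios of distances to the endpoints of disjoint intervals. Consider the intervals on one side of $u$, at distance at least $D/2$. By telescoping, their factors multiply to a number between $D/(2n)$ and $2n/D$, which is $\Theta^*(1)$.

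At most one interval of each product remains. Each remaining linear factor is $\Theta^*(D)$ unless its root is within $D/2$ of $u$. This proves (5).

**Construction.** Let $\Pi(u)=\prod_{i\in[n],\ i\text{ even}}(u-i)$, and put
$$\psi(u)=\frac1{Y(u)}\sum_{x\in X}\frac{b_x}{(u-x)(u-x-2)},\qquad Q_0=\Pi\psi ,$$
with $b_x>0$ to be chosen. The poles of $\psi$ are simple and lie at even nodes. So $Q_0$ is a polynomial, of degree less than $k_0$.

Let $\psi_i$ be the value of $\psi$ at $i$ for odd $i$, and its residue at $i$ for even $i$. Then $Q_0(i)^2/|Z'(i)|=g_i\psi_i^2$, where
$$g_i=\frac{\prod_{j\text{ even},\,j\ne i}|i-j|}{\prod_{j\text{ odd},\,j\ne i}|i-j|}=\Theta\!\left(\frac1{\sqrt{i(n+1-i)}}\right).$$
The estimate is Wallis's formula, applied to the factors on each side of $i$.

Choose rational $b_x$ such that
$$w_x|A_{x,x}|=\frac{w_xg_xb_x^2|f_x(x)|}{4Y(x)^2}\in[2,3].$$
We have $g_x=\Theta^*(1/D)$, and (5) gives $|f_x(x)|/Y(x)^2=\Theta^*(1)$. Therefore $b_x=\Theta^*(\sqrt D)$.

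**Distant entries.** Let $i\notin X$. By (5), taken as a limit when $i$ is a root of $Y$,
$$w_x|A_{i,x}|=O^*\!\left(\frac{g_iD^3}{\alpha(i)^3\max(1,\beta(i))^2\,|i-x|}\right).$$

If $\alpha(i)\ge D/2$, this is $O^*\big(D^{-1}\max(1,\beta(i))^{-2}\big)$. All such entries sum to $O^*(1/D)$.

If $\alpha(i)<D/2$, then $g_i=O(1/D)$ and $\beta(i)\ge D/2$, so the bound is $O^*\big(\alpha(i)^{-3}|i-x|^{-1}\big)$. The entries of this kind with $|i-x|>\sqrt D$ sum to $O^*(D^{-1/2})$.

By the choice of $D$, both totals are at most $1$.

**Nearby entries.** Let $|i-x|\le\sqrt D$. Then $g_i=\Theta(g_x)$, and $f_x/Y^2$ changes by a factor $1+O^*(D^{-1/2})$ between $x$ and $i$. For odd $i$, the terms of $\psi$ indexed by $x'\ne x$ are an $O^*(1/D)$ fraction of the term indexed by $x$. For even $i$, only $x$ and $x+2$ have a nonzero residue. In all cases
$$w_x|A_{i,x}|=O\big((1+|i-x|)^{-4}\big),$$
with an absolute constant. This proves property 2.

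Finally, add $2^{-\mathrm{poly}}u^{k_0}$ to $Q_0$. For a sufficiently large polynomial in the exponent, this makes the degree exactly $k_0$, leaves no root in $[n]$, and preserves both properties. $\square$

### E.2 An equivalent unweighted problem

Let $\mathcal R\subseteq\mathbb R^X$ be the closure of the value vectors of the functions in Definition 1. Let $\mathcal T\subseteq\mathbb R^n$ be the closure of the value vectors of
$$\frac{E}{Q_0^2Q_1},\qquad\deg E<2k_0+k,\quad\deg Q_1\le k,\quad Q_1\ne0\text{ on }[n].$$
We claim that
$$\mathcal T=\{v:A^Tv\in\mathcal R\}.\tag{6}$$

We use the standard description of the dual of a Reed–Solomon code. A vector $e$ on $X$ is the restriction of a polynomial of degree less than $h$ if and only if $\sum_xe_x\pi(x)/Z_X'(x)=0$ for all $\pi$ of degree less than $|X|-h$. The same holds on $[n]$, with $Z$ in place of $Z_X$.

For $\deg\varphi<N$, Lagrange interpolation gives
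$$\sum_{i\in[n]}\frac{v_iQ_0(i)^2\varphi(i)}{Z'(i)}=\sum_{x\in X}\frac{(A^Tv)_x\,\varphi(x)}{Z_X'(x)} .$$
Apply this to $\varphi=Q_1\pi$, where $\deg\pi<N-k=n-(2k_0+k)$. It shows that $v$ has the form $E/(Q_0^2Q_1)$ exactly when $A^Tv$ has the form $P/Q_1$ with $\deg P<k$.

Denominators without roots in $[n]$ are dense. The map $A^T$ is onto, hence open, so taking preimages commutes with taking closures. This proves (6).

For $e\in\mathbb R^X$, define its *lift* to be the vector equal to $e_x/A_{x,x}$ on $X$ and zero elsewhere. The matrix $A^T$ maps the lift to $e$, and by Lemma 8(1) the lift has norm at most $\|(w_xe_x)_x\|_p$. Conversely, Lemma 8(2) and Schur's test give $\|\mathrm{diag}(w)A^Tv\|_p\le C\|v\|_p$ for all $v$.

Let $z$ be the lift of $y$. Together with (6), these two bounds give
$$\mathrm{opt}_p(I)/C\le\mathrm{dist}_p(z,\mathcal T)\le\mathrm{opt}_p(I).\tag{7}$$

### E.3 The signal

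Let $I'$ be the signal $y'_i=z_i+H/Q_0(i)$, with degree $k_0+k$. Below, $K$ denotes a bound of the form $2^{\mathrm{poly}}$ that does not depend on $H$ and may grow from line to line. We show that for $H\ge K$,
$$|\mathrm{opt}_p(I')-\mathrm{dist}_p(z,\mathcal T)|\le K/H .\tag{8}$$

Write a candidate fit for $I'$ as $v+H/Q_0$. Both problems then minimize $\|z-v\|_p$, and both admit $v=0$. It therefore suffices to consider $\|v\|_\infty\le K$.

**From $\mathcal T$ to $I'$.** Let $v=E/(Q_0^2Q_1)$ with $\|Q_1\|=1$. Interpolation on $[n]$ gives $\|E\|\le K$. Divide with remainder, $E=E_1Q_0+E_0$, and put
$$P=HQ_1+E_1,\qquad Q=Q_0Q_1-E_0/H .$$
Then $\deg P<k_0+k$, $\deg Q\le k_0+k$ and $\|Q\|\ge1/K$. On $[n]$ we have
$$(v+H/Q_0)\,Q-P=-vE_0/H .$$
By Lemma 2, $v+H/Q_0$ is within $K/H$ of a feasible function for $I'$.

**From $I'$ to $\mathcal T$.** Let $v+H/Q_0=P/Q$ be feasible for $I'$, with $\|Q\|=1$. Put $E=PQ_0-HQ$, so that $\deg E<2k_0+k$. On $[n]$ we have $E=vQ_0Q$, and hence $\|E\|\le K$.

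Divide with remainder, $Q=Q_0Q_1+Q_2$. Since $Q_2\equiv-E/H\pmod{Q_0}$, we get $\|Q_2\|\le K/H$, and thus $\|Q_1\|\ge1/K$. On $[n]$ we have
$$(vQ_0^2)\,Q_1-E=-vQ_0Q_2 .$$
Apply Lemma 2 to the vector $vQ_0^2$, with $h=2k_0+k$, and divide by $Q_0^2$. This shows that $v$ is within $K/H$ of $\mathcal T$, and proves (8).

Taking $H=K$, which has polynomial bit length, and combining (7) with (8) proves Lemma 7. $\square$

*Proof of Theorem 3.* Fix $p>1$, and choose $\eta>0$ with $(1+\eta)/p\le1-\eta$. Apply Lemma 3(2) and Lemma 6 with $G$ of order $f(q)M^{2/\eta}$. For sufficiently large $f$ we have $N\le G^{1+\eta}$ and $B\le G^{O(1)}$.

Lemma 7 now gives an $n$-signal with $n\le G^{O(1)}$. Its optimum is at most $G^{1-\eta}+1$ on yes-inputs, and at least $G/(8C)-1$ on no-inputs. The ratio exceeds $n^c$ for some $c=c(p)>0$.

The whole construction takes time $O_q(M^{O(1)})$, with an exponent depending only on $p$. A polynomial-time $n^c$-approximation would therefore place Vector Sum, and hence Clique, in FPT. $\square$

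## F A matching algorithm; proof of Theorem 4

If $N=k$, polynomial interpolation has zero error, so assume $N>k$. As before, $K$ denotes a bound of the form $2^{\mathrm{poly}}$.

**Relaxation.** Suppose we are given $t$ with $\mathrm{opt}_\infty<t\le K$. We look for a covariance matrix $\Sigma\succeq0$ for the coefficients of a centered Gaussian pair $(P,Q)$. With $U_x=w_x(y_xQ(x)-P(x))$, the constraints are:

- $\mathbb E\,U_x^2\le t^2\,\mathbb E\,Q(x)^2$ for every $x\in X$;
- the variances of the coefficients of $Q$ sum to at least $1$;
- $\mathrm{tr}\,\Sigma\le K$.

These constraints are linear in $\Sigma$. A fit with error at most $t$ gives a solution of rank one, whose trace is bounded by interpolation. The ellipsoid method (Grötschel et al., 1988) therefore finds $\Sigma\succeq0$ that satisfies them up to an additive $\zeta$. Its time is polynomial in the input length and $\log(1/\zeta)$.

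**Rounding.** Sample $(P,Q)$ with covariance $\Sigma$, and fix $x\in X$.

Suppose first that $t^2\,\mathbb E\,Q(x)^2\ge\zeta$, so that $\mathbb E\,U_x^2\le2t^2\,\mathbb E\,Q(x)^2$. Write $U_x=aQ(x)+U'$, with $U'$ a Gaussian independent of $Q(x)$. Then $|a|\le2t$, and $U'/Q(x)$ is a Cauchy variable of scale at most $2t$. Hence $|U_x|\le20Nt\,|Q(x)|$, except with probability $1/(10N)$.

Otherwise $\mathbb E\,U_x^2\le2\zeta$. Then $|U_x|\le\sqrt{20N\zeta}$, except with probability $1/(10N)$.

Some coefficient of $Q$ has variance $\Omega(1/k)$, so $\|Q\|\ge1/K$ with probability at least $9/10$. Thus, with probability at least $4/5$, we have $\|Q\|\ge1/K$ and
$$|U_x|\le20Nt\,|Q(x)|+K\sqrt\zeta\qquad\text{for all }x\in X .$$
The additive term also absorbs the error from sampling with polynomially many bits.

Let $v_x$ minimize $|v_xQ(x)-P(x)|$ subject to $w_x|v_x-y_x|\le20Nt$. This minimum is at most $K\sqrt\zeta$. For sufficiently small $\zeta$ of polynomial bit length, Lemma 2 yields a feasible function with weighted max deviation at most $20Nt+\eta/2$.

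Run this procedure for $t=2^i\eta/(40N)$, $i=0,1,\dots$, up to the first value that exceeds $\max_xw_x|y_x|$, and return the best function found. One of these values satisfies
$$\mathrm{opt}_\infty<t\le\max\big(2\,\mathrm{opt}_\infty,\ \eta/(40N)\big).$$
For that value the error is at most $40N\cdot\mathrm{opt}_\infty+\eta$. $\square$
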